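# The Score Matching Gap Cannot Be Closed for Lipschitz Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained through upper bounds on the Kullback–Leibler (KL) divergence that are built from the score matching loss. Dupuis et al. (2026) obtained time-weighted bounds for networks with one-sided Lipschitz constant $M$, with the aim of reducing the *score matching gap* between the bound and the divergence. We determine the limits of this approach. First, we characterize all valid time weightings. Second, we prove that these networks generate every Gaussian-smoothed distribution if and only if $M\ge1$. For bounded data and any $M>1$, outputs of size $O(\sqrt d)$ and a horizon $O(\log^2d)$ suffice. Third, we show that score matching can miss these networks entirely. For every $1.01\le M\lesssim\sqrt{d/\log d}$, there is a Gaussian mixture that an $M$-Lipschitz network generates with KL error at most $1/d$, while the minimizer of every weighted score matching loss over the same class has error $\Omega(d/M^2)$. Consequently, no bound that increases with the score errors can close the gap.

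## 1. Introduction

A diffusion model (DM) samples from a distribution $\mu$ on $\mathbb R^d$ by reversing an Ornstein–Uhlenbeck process that carries $\mu$ towards the standard Gaussian $\gamma^d$. The reversed dynamics involve the score $s$ of the forward marginals $\mu_t$. Replacing $s$ by a network $s^\theta$ gives a sampler, whose output law we denote by $\nu^\theta$.

**Score matching bounds.** The quality of $\nu^\theta$ is usually controlled through the *error profile* $\mathcal E^\theta(t):=\int\|s(t,\cdot)-s^\theta(t,\cdot)\|^2\,d\mu_t$, by an inequality of the form

$$\mathrm{KL}(\mu|\nu^\theta)\le\frac14\int_0^T\lambda(t)\,\mathcal E^\theta(t)\,dt+\kappa\,\mathrm{KL}(\mu_T|\gamma^d).\tag{1}$$

The case $\lambda\equiv\kappa=1$ is the evidence lower bound (ELBO) of Song et al. (2021). Dupuis et al. (2026) call the slack in this inequality the score matching gap. They show that the ELBO is essentially tight over unrestricted networks, and that one-sided Lipschitz networks admit decreasing weights $\lambda$.

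**The gap of a class.** A single network can have a large gap for harmless reasons, such as an error that leaves all marginals unchanged (Khelifa et al., 2026). For training, what matters is whether the smallest bound over a class is close to the smallest divergence over that class. This leads to the following question.

<p align="center"><i>If a regular network generates the data, can some score matching bound find or certify a good one?</i></p>

**Contributions.** The answer is negative, by a margin proportional to the dimension.

In Section 3, we give a necessary and sufficient condition on $(\lambda,\kappa)$ for (1) to hold over a one-sided Lipschitz class. It shows that the weights of Dupuis et al. cannot be lowered.

In Section 4.1, we identify $M=1$ as the exact threshold for generating all smoothed distributions (Table 1). Above the threshold, for bounded data, the network can also be kept on the scale of the data. For instance, every Gaussian mixture with centers of norm at most $2\sqrt d$ and component covariance $\frac34I$ is generated by a $1.01$-Lipschitz network bounded by $O(\sqrt d)$, whatever the number and arrangement of its modes.

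In Section 4.2, we exhibit mixtures of this type for which

$$\inf_\theta\mathrm{KL}(\mu|\nu^\theta)\le\frac1d,\qquad\text{while}\qquad\mathrm{KL}(\mu|\nu^\star)\gtrsim\frac d{M^2}.$$

Here the infimum is over $M$-Lipschitz networks, and $\nu^\star$ is the output of the network that minimizes the population score matching loss over the same class, for any time weighting.

| Regime | Necessary for a non-increasing $\lambda$ in (1) | Generates all smoothed laws | Horizon for KL error at most 1 |
|---|---|---|---|
| $M<1$ | $\lambda(t)\ge e^{-2(1-M)t}-e^{-2(1-M)T}$ | no | may not exist |
| $M=1$ | $\lambda(t)\ge1-t/T$ | yes | $d^{\Theta(1)}$ |
| $M>1$ | $\lambda(t)\ge1-e^{-2(M-1)(T-t)}$ | yes | $\Theta(\log d)$ |

*Table 1: Networks with one-sided Lipschitz constant $M$. Horizons are worst-case, for fixed $M$, fixed smoothing and second moment $O(d)$.*

Earlier expressivity results based on the exact drift inherit a Lipschitz constant from the target (Tzen and Raginsky, 2019; Iske and Schönlieb, 2026), or bound it under structural assumptions (Stéphanovitch, 2026). Giapitzakis et al. (2026) study how score errors accumulate beyond path-space bounds.

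The closest work to Section 4.2 is that of Montanari and Vu (2025). For targets with an information–computation gap, they prove that Lipschitz drifts fail if they are near-optimal among polynomial-time denoisers and also behave optimally on pure noise. They also give a good sampler with a poor loss, whose drift remembers the first noise increment. Our separation uses no computational hypothesis, and both networks are Markov drifts in the same Lipschitz class.

**Technical innovations.** The main construction is a fault-tolerant sampler. It extracts random bits from its own noise, stores them in a code whose minimum distance grows geometrically, and then deforms this code into the target. The idea of adding redundancy in stages is inspired by Spielman (1996).

The other arguments adapt known tools. Section 3 uses coupling by change of measure (Arnaudon et al., 2006; Altschuler and Chewi, 2023). Section 4.2 combines soft covering (Wyner, 1975; Hayashi, 2006) and the phase transition of random codes (Merhav et al., 2010) with the principle that clustered laws obstruct stable samplers (El Alaoui et al., 2023). Proofs are given in the appendix.

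**Notation.** $Z$ is a standard Gaussian vector, independent of other variables, and $\mathrm{TV}\in[0,1]$ is the total variation distance. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We identify a measure with its Lebesgue density.

## 2. Setup and Technical Background

### 2.1 Background on Diffusion Models

Let $\mu$ have a finite second moment. Set $\mu_t:=\mathrm{Law}(e^{-t}X_0+\sqrt{1-e^{-2t}}Z)$ with $X_0\sim\mu$, and $s(t,\cdot):=2\nabla\log(\mu_t/\gamma^d)$. A *network* is a measurable, locally bounded map $s^\theta:[0,T]\times\mathbb R^d\to\mathbb R^d$ that is continuous in space. Its sampler is

$$dY_r=\big(-Y_r+s^\theta(T-r,Y_r)\big)\,dr+\sqrt2\,dB_r,\qquad Y_0\sim\gamma^d,\tag{2}$$

and $\nu^\theta:=\mathrm{Law}(Y_T)$. We call $t$ the noise level and $r=T-t$ the sampling time. The time reversal of the forward process solves (2) with $s$ in place of $s^\theta$ and initial law $\mu_T$ (Haussmann and Pardoux, 1986).

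We use two classes of networks.

- $\mathcal S_M$ contains those with $\langle s^\theta(t,x)-s^\theta(t,y),x-y\rangle\le M\|x-y\|^2$ for all $t,x,y$.
- $\mathcal L_{M,R}\subset\mathcal S_M$ contains those that are $M$-Lipschitz in space and satisfy $\|s^\theta\|\le R$, where $R\in(0,\infty]$.

### 2.2 Concentration of the Model

If a network of $\mathcal S_M$ is run from $\gamma^d$ for a time $D$, the resulting law $\nu$ satisfies a logarithmic Sobolev inequality with constant

$$\rho(D):=e^{2(M-1)D}+2\int_0^De^{2(M-1)u}\,du$$

(see Monmarché et al., 2024). We need only the following concentration property.

**Lemma 2.1.** *If $A_1,\dots,A_N$ are Borel sets at mutual distance at least $\ell$, there is an index $i_0$ such that $\nu\big(\bigcup_{i\ne i_0}A_i\big)\le2e^{-\ell^2/(8\rho(D))}$.*

## 3. The Exact Family of Score Matching Bounds

In this section, $M=M_t$ may be any continuous function on $[0,T]$. Define

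$$w(t):=\exp\int_0^t(M_u-1)\,du,\qquad V(t):=2\int_0^tw(u)^2\,du.$$

Let $\kappa>0$, and let $\lambda$ be measurable and bounded away from $0$ and $\infty$. We call $(\lambda,\kappa)$ *valid* if (1) holds in every dimension, for every $\mu$ and every $s^\theta\in\mathcal S_M$.

**Theorem 3.1.** *The pair $(\lambda,\kappa)$ is valid if and only if*

$$2\int_0^t\frac{w^2}{\lambda}\le V(t)\quad\text{for all }t\in[0,T],\qquad\text{and}\qquad2\int_0^T\frac{w^2}{\lambda}+\frac{w(T)^2}{\kappa}\le V(T)+w(T)^2.\tag{3}$$

*Both conditions are already necessary for Gaussian data and affine networks in dimension one.*

The first condition says that a weighted harmonic mean of $\lambda$ is at least $1$ on every interval $[0,t]$. Any discount at one noise level must therefore be paid for at a lower one. In particular, a valid $\lambda\le1$ equals $1$ almost everywhere.

If $\lambda$ is non-increasing, (3) gives $(V(T)-V(t))/\lambda(t)\le V(T)$, which yields the second column of Table 1.

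For constant $M$, the bound of Dupuis et al. corresponds to $\lambda=2\sqrt{1-V/V_*}$ and $\kappa=w(T)/\sqrt{V_*}$, where $V_*:=V(T)+w(T)^2$. It satisfies the second condition with equality. Sharper log-Sobolev estimates for this class therefore cannot lower it.

## 4. Extending the Score Matching Gap from Networks to Classes

Theorem 3.1 leaves room for bounds that are nonlinear or tailored to the data. To rule these out, we compare what a regular class can generate with what score matching selects from it.

### 4.1 What Regular Networks Can Generate

We consider targets $\mu=\mathrm{Law}(X+\sigma Z)$ with $\sigma\in(0,1]$. Every early-stopped marginal of a forward process has this form.

**Theorem 4.1.** *Let $M\ge1$ and $A\ge8$. Set $T_M:=\log A/(M-1)$ if $M>1$, and $T_1:=A^2/2$. If $T\ge T_M+\frac43\log A$, some $s^\theta\in\mathcal S_M$ satisfies*

$$\mathrm{KL}(\mu|\nu^\theta)\lesssim\Big(\frac d{\sigma^2}+\mathbb E\|X\|^2\Big)\frac{\log A}{A^{2/3}}.$$

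*If $M<1$, there is a Gaussian target of this form for which $\mathrm{KL}(\mu|\nu^\theta)$ is bounded away from zero, uniformly over $T$ and $s^\theta\in\mathcal S_M$.*

The proof inflates the state until the noise is negligible, follows an optimal transport map, and contracts back. The inflation makes the network much larger than the data, so one might suspect that clipping its output would destroy universality. Our main positive result shows that it does not.

**Theorem 4.2.** *Let $M>1$ and $\sigma\in(0,1]$. There is a constant $C=C(M,\sigma)$ with the following property. If $d\ge C$, $T\ge C\log^2d$ and $\|X\|\le2\sqrt d$ almost surely, some $s^\theta\in\mathcal S_M$ satisfies*

$$\sup_{t,x}\|s^\theta(t,x)\|\le C\sqrt d\qquad\text{and}\qquad\mathrm{KL}(\mu|\nu^\theta)\le\frac1d.$$

*Its two-sided Lipschitz constant is at most $\max\{M,\frac3{2\sigma^2}-1\}$. In particular, $s^\theta\in\mathcal L_{M,C\sqrt d}$ when $\sigma^2\ge3/4$.*

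In this construction the noise has norm comparable to that of the state at all times, and the sampler corrects it as it runs.

### 4.2 What Score Matching Selects

**Theorem 4.3.** *There are absolute constants $c_0,c>0$ such that the following holds for $d\ge2$ and $1\le M\le c_0\sqrt{d/\log d}$. There is a finitely supported $X$ with $\|X\|\le2\sqrt d$ such that, for $\mu:=\mathrm{Law}(X+\frac{\sqrt3}2Z)$, every $T\ge1$ and every $s^\theta\in\mathcal S_M$,*

$$\mathrm{TV}(\mu,\nu^\theta)\ge1-\Big(\frac18\int_{1/M}^T\mathcal E^\theta(t)\,dt\Big)^{1/2}-e^{-cd/M^2}.\tag{4}$$

*If moreover $\int_{1/M}^T\mathcal E^\theta$ is no larger than for the zero network, then*

$$\mathrm{TV}(\mu,\nu^\theta)\ge1-e^{-cd/M^2},\qquad\min\{\mathrm{KL}(\mu|\nu^\theta),\mathrm{KL}(\nu^\theta|\mu)\}\ge\frac{cd}{M^2},\qquad W_1(\mu,\nu^\theta)\ge\frac{c\sqrt d}M.\tag{5}$$

For this target, the true score is almost zero in $L^2(\mu_t)$, on average over the noise levels above $1/M$. By (4), a regular network can succeed only by being wrong at those levels: it must separate the modes earlier than the true backward process does.

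Let $s^\star(t,\cdot)$ be the best approximation of $s(t,\cdot)$ in $L^2(\mu_t)$ among $M$-Lipschitz maps bounded by $R$. By Lemma A.2, this defines a network of $\mathcal L_{M,R}$, with profile $\mathcal E^\star$ and output $\nu^\star$. Up to a null set of times, it is the unique minimizer of $\int\lambda\,\mathcal E^\theta$ over the class, for every positive integrable $\lambda$.

**Corollary 4.4.** *Fix $M_0>1$. There is $C=C(M_0)$ such that the following holds for $d\ge C$, $M_0\le M\le c_0\sqrt{d/\log d}$, $R\in[C\sqrt d,\infty]$ and $T\ge C\log^2d$, with $\mu$ as in Theorem 4.3.*

1. *Some network of $\mathcal L_{M_0,R}\subset\mathcal L_{M,R}$ has $\mathrm{KL}(\mu|\nu^\theta)\le1/d$.*
2. *The score matching minimizer over $\mathcal L_{M,R}$ satisfies (5).*
3. *Let $\mathfrak B$ be any non-decreasing functional of the error profile such that $\mathrm{KL}(\mu|\nu^\theta)\le\mathfrak B(\mathcal E^\theta)$ on $\mathcal L_{M,R}$. Then $\mathfrak B(\mathcal E^\theta)\ge cd/M^2$ for every network of the class.*

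*Proof.* The first claim is Theorem 4.2. The second follows from Theorem 4.3, because the class contains the zero network. For the third, $\mathcal E^\theta\ge\mathcal E^\star$ pointwise, so $\mathfrak B(\mathcal E^\theta)\ge\mathfrak B(\mathcal E^\star)\ge\mathrm{KL}(\mu|\nu^\star)$. ∎

The functional $\mathfrak B$ may be nonlinear, and may depend on $\mu$, $T$ and the class.

**Remark 4.5.** Take the target built in Theorem 4.3 for $M=1$. The proof also shows that, for any $M$, every network of $\mathcal S_M$ has $\mathrm{KL}(\mu|\nu^\theta)\ge cd/\rho(T)-2$. This gives the lower bounds on the horizon in Table 1.

## 5. Conclusion

We characterized the valid time weightings for one-sided Lipschitz networks, and located the threshold at which these networks become universal. Above that threshold, a class can contain an almost perfect sampler while every score matching objective selects one at total variation distance close to $1$ from the data. Closing the gap therefore requires something beyond a monotone function of the error profile, for example a different forward process.

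**Limitations & future works.** Theorems 4.1 and 4.2 are existence results in continuous time, and they do not bound the number of parameters. The failure in Theorem 4.3 concerns population minimizers and, more generally, networks with small loss at high noise. It does not cover every network whose total loss is within a constant factor of the minimum. We do not know whether the minimizer can also fail for $M$ much larger than $\sqrt d$.

---

Appendix A collects standard tools. Appendices B, C and D contain the proofs for Sections 3, 4.1 and 4.2, respectively.

## A. Additional technical background

For a one-sided Lipschitz network, (2) has a unique global solution for each initial point and each continuous driving path. The solution is a measurable function of these two inputs.

We use two classical facts (Föllmer, 1985; Lehec, 2013).

- **(F1)** If $B$ is a Brownian motion in some filtration and $v$ is progressively measurable, the law of $B+\int_0^\cdot v$ has relative entropy at most $\frac12\mathbb E\int\|v\|^2$ with respect to Wiener measure.
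- **(F2)** If $\mathrm{KL}(\pi|\gamma^d)<\infty$, there is such a pair $(B,v)$ with $B_1+\int_0^1v\sim\pi$ and $\frac12\mathbb E\int_0^1\|v\|^2=\mathrm{KL}(\pi|\gamma^d)$.

**Lemma A.1.** *Let $s^\theta$ be one-sided Lipschitz. Let $Y$ solve (2) on $[0,D]$ with an arbitrary initial law and an additional progressively measurable drift $u$. Let $\nu$ be the law at time $D$ of the unperturbed equation started from $\nu_0$. Then*

$$\mathrm{KL}(\mathrm{Law}(Y_D)|\nu)\le\mathrm{KL}(\mathrm{Law}(Y_0)|\nu_0)+\frac14\mathbb E\int_0^D\|u_r\|^2dr.$$

*Proof.* The process $Y$ is the image of $(Y_0,B+\int u/\sqrt2)$ under the solution map. Apply (F1) conditionally on $Y_0$, then the chain rule and the data processing inequality. ∎

Taking $Y$ to be the true backward process gives the ELBO.

**Lemma A.2.** *Let $t\mapsto(\xi_t,\zeta_t)$ be continuous in $L^2$ on a compact interval, and let each $\xi_t$ have full support. Among $M$-Lipschitz maps bounded by $R\in(0,\infty]$, the risk $\mathbb E\|f(\xi_t)-\zeta_t\|^2$ has a unique minimizer $f_t$, and $(t,x)\mapsto f_t(x)$ is continuous.*

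*Proof.* A map that does at least as well as $0$ satisfies $\|f(0)\|\le2\|\zeta_t\|_{L^2}+M\|\xi_t\|_{L^2}$. By the Arzelà–Ascoli theorem, we may therefore minimize over a fixed convex set that is compact for locally uniform convergence. On this set the risk is jointly continuous in $(t,f)$ and strictly convex in $f$. The minimizer thus exists and is unique. If $t_n\to t$, every limit point of $f_{t_n}$ minimizes the risk at $t$, which proves continuity. ∎

*Proof of Lemma 2.1.* Perturb $Y_0$ by $y$ and $B$ by $\int_0^\cdot h$. Then $Y_D$ moves by at most

$$e^{(M-1)D}\|y\|+\sqrt2\int_0^De^{(M-1)(D-r)}\|h_r\|\,dr\le\sqrt{\rho(D)}\,\big(\|y\|^2+\|h\|_{L^2}^2\big)^{1/2}.$$

Gaussian concentration gives $\nu(f\ge\int f\,d\nu+x)\le e^{-x^2/(2\rho(D))}$ for every $1$-Lipschitz $f$. Apply this to plus or minus the distance to a set. It follows that, of two sets at distance at least $\ell$, one has mass at most $e^{-\ell^2/(8\rho(D))}$.

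Now split the $A_i$ into two groups, adding each in turn to the lighter group. If $A_{i_0}$ is the heaviest set, the final masses differ by at most $\nu(A_{i_0})$. The lighter group therefore has mass at least $\frac12\sum_{i\ne i_0}\nu(A_i)$. ∎

## B. Omitted proofs of Section 3

### B.1 Sufficiency of (3)

Set $\Phi(t):=2\int_0^tw^2(1-1/\lambda)$ and $k:=\mathrm{KL}(\mu_T|\gamma^d)$. It suffices to prove (1) after multiplying $(\lambda,\kappa)$ by an arbitrary factor larger than $1$. We may therefore assume that $\Phi>0$ on $(0,T]$. We may also assume that the right-hand side of (1) is finite.

Let $\bar X$ be the true backward process. Represent $\bar X_0\sim\mu_T$ as $B'_1+\int v$ by (F2), and set $Y_0:=B'_1+\omega\int v$ for some $\omega\in[0,1]$. By (F1) and the Cauchy–Schwarz inequality,

$$\mathrm{KL}(\mathrm{Law}(Y_0)|\gamma^d)\le\omega^2k,\qquad\mathbb E\|\bar X_0-Y_0\|^2\le2(1-\omega)^2k.$$

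We take $(\bar X_0,Y_0)$ independent of the Brownian motion driving $\bar X$. Let $Y$ solve (2) on $[0,T)$ with that same Brownian motion and the additional drift

$$u_r:=\frac{2w^2}{\Phi}(\bar X_r-Y_r).$$

Here and below, $w,\Phi,\lambda$ are evaluated at $T-r$. Put $e_r:=(s-s^\theta)(T-r,\bar X_r)$ and $\Psi_r:=w^2\|\bar X_r-Y_r\|^2/(2\Phi)$. The derivative of $w^2$ cancels the one-sided Lipschitz term, so that

$$\Psi_r'\le\frac12\langle u,e-u\rangle+\frac14\Big(1-\frac1\lambda\Big)\|u\|^2\le\frac\lambda4\|e\|^2-\frac14\|u\|^2.$$

Hence $\Psi$ is almost surely bounded, and $\frac14\int\|u\|^2\le\Psi_0+\frac14\int\lambda\|e\|^2$. Since $\Phi(0)=0$, the boundedness of $\Psi$ forces $Y_r\to\bar X_T\sim\mu$ as $r\to T$. Lemma A.1 now gives

$$\mathrm{KL}(\mu|\nu^\theta)\le\Big(\omega^2+(1-\omega)^2\frac{w(T)^2}{\Phi(T)}\Big)k+\frac14\int_0^T\lambda\,\mathcal E^\theta.$$

The minimum of the bracket over $\omega$ is $w(T)^2/(w(T)^2+\Phi(T))$. The second condition in (3) says exactly that this is at most $\kappa$. ∎

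### B.2 Necessity of (3)

Take $d=1$ and $\mu=\mathrm N(m,1)$, so that $s(t,x)=2e^{-t}m$. For bounded functions $\tilde M\le M$ and $h$, and for $n>0$, let

$$s^\theta(t,x):=2e^{-t}m+\tilde M_t(x-e^{-t}m)+nh(t).$$

Then $\mathcal E^\theta=\tilde M^2+n^2h^2$. Define $\tilde w$ from $\tilde M$ in the same way as $w$. The output is $\nu^\theta=\mathrm N(m+\Delta,v)$, where

$$\Delta=n\int_0^T\tilde wh-\tilde w(T)e^{-T}m,\qquad v=\tilde w(T)^2+2\int_0^T\tilde w^2.$$

In particular, $\mathrm{KL}(\mu|\nu^\theta)\ge\Delta^2/(2v)$.

For the first condition, fix $t\in(0,T)$. Take $m=0$ and $h=(w/\lambda)\mathbf 1_{[0,t]}$. Let $\tilde M=M$ on $[0,t]$ and $\tilde M=-K$ afterwards, with $K$ large. Writing $J:=\int_0^tw^2/\lambda$, validity gives

$$\frac{n^2J^2}{2v}\le\frac{n^2J}4+O(1)\qquad(n\to\infty).$$

Thus $2J\le v$, and $v\to V(t)$ as $K\to\infty$. The case $t=T$ follows by continuity.

For the second condition, take $\tilde M=M$, $h=w/\lambda$ and $e^{-T}m=-nw(T)/(2\kappa)$. The same inequality holds with $J:=\int_0^Tw^2/\lambda+w(T)^2/(2\kappa)$ and $v=V(T)+w(T)^2$. ∎

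## C. Omitted proofs of Section 4.1

We describe networks in sampling time. Any unused time is spent at the start with $s^\theta=0$, which preserves $\gamma^d$.

### C.1 Proof of Theorem 4.1

Let $M\ge1$ and $K:=A^{1/3}$. By Brenier's theorem (Brenier, 1991), we may write $X=\nabla\psi(G)$ with $G\sim\gamma^d$ and $\psi$ convex. Let $P_\varepsilon:=(I+\varepsilon\partial\psi)^{-1}$ be the proximal map. Both $P_\varepsilon$ and $I-P_\varepsilon$ are $1$-Lipschitz. The network has three phases.

1. Use $s^\theta(x)=Mx$ until the law is $\mathrm N(0,A^2I)$. This takes time at most $T_M$.
2. Restart the clock. For $r\in[0,\log A]$, use the $1$-Lipschitz map $x-Ae^{-r}P_{Ke^r/A}(e^rx/A)$.
3. Use $(1-\sigma^{-2})x$ for a time $\sigma^2\log K$.

The path $y_r:=Ae^{-r}G+KX$ solves the noiseless equation of phase 2. The drift in that phase has one-sided Lipschitz constant $0$. By Itô's formula, the noisy solution started at $y_0$ therefore ends at $KX+G+\Delta$, with $\mathbb E\|\Delta\|^2\le2d\log A$. Conditionally on this point, phase 3 outputs

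$$\mathrm N\big(X+(G+\Delta)/K,\ \sigma^2(1-K^{-2})I\big).$$

Set $\varepsilon:=K/A$. Since $G=P_\varepsilon(y_0/A)$, the vector $X$ is a function of $y_0$. The chain rule, the convexity of KL and the formula for the divergence between Gaussians give

$$\mathrm{KL}(\mu|\nu^\theta)\le\mathrm{KL}\big(\mathrm{Law}(G+\varepsilon X)\,\big|\,\gamma^d\big)+O\Big(\frac{d\log A}{\sigma^2K^2}\Big).$$

For a Borel set $E$, the area formula gives $\mathbb P(G+\varepsilon X\in E)\le\gamma^d(P_\varepsilon E)\le\int_E\gamma^d(P_\varepsilon y)\,dy$. The density of $G+\varepsilon X$ is thus at most $\gamma^d\circ P_\varepsilon$. The first term above is consequently at most

$$\tfrac12\mathbb E\big[\|G+\varepsilon X\|^2-\|G\|^2\big]\le\varepsilon\,(d+\mathbb E\|X\|^2).$$

As $\varepsilon=K^{-2}=A^{-2/3}$, the bound follows.

If $M<1$, then $\rho(T)\le1+1/(1-M)$. By the concentration inequality in Appendix A, the first coordinate of $\nu^\theta$ gives mass at least $1/2$ to an interval whose length depends only on $M$. A sufficiently wide Gaussian gives every such interval mass at most $1/4$. Pinsker's inequality concludes the proof. ∎

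### C.2 Technical lemmas for Theorem 4.2

We may assume $M\le2$. Define $\eta>0$ by $(1+\eta)/(1-2\eta)=M$. A *configuration* is a finite family of points $z=(z_i)$, and $Q_z$ denotes the uniform mixture of the laws $\mathrm N(z_i,I)$.

**Lemma C.1 (Moving a configuration).** *Let $z,z'$ be configurations with the same index set, contained in the centered ball of radius $R$. Set $z^\beta:=(1-\beta)z+\beta z'$. Suppose that, for all $\beta\in[0,1]$ and all $i,j$,*

$$\text{(a)}\ \ \|(z'_i-z'_j)-(z_i-z_j)\|\le\Lambda\|z_i^\beta-z_j^\beta\|,\qquad\text{(b)}\ \ \sum_{l\ne i}e^{-\eta^2\|z_i^\beta-z_l^\beta\|^2/2}\le q<1.$$

*Then, for any $D\ge\max(1,\Lambda/\eta)$, some network of $\mathcal L_{M,3R}$ carries $Q_z$ in time $D$ to a law within total variation distance $3R\sqrt{Dq}$ of $Q_{z'}$.*

*Proof.* Write $y_i:=z_i^{r/D}$ and $v_i:=y_i+(z_i'-z_i)/D$. Then $\|v_i\|\le3R$, and (a) gives $\|v_i-v_j\|\le(1+\eta)\|y_i-y_j\|$. Consider the cells

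$$E_i:=\{x:\langle x-y_i,y_j-y_i\rangle\le\eta\|y_j-y_i\|^2\ \text{for all }j\}.$$

If $x\in E_i$ and $x'\in E_j$, then $\langle x'-x,y_j-y_i\rangle\ge(1-2\eta)\|y_j-y_i\|^2$. The map equal to $v_i$ on each $E_i$ is therefore $M$-Lipschitz. Extend it to the whole space by Kirszbraun's theorem, and project its values onto the ball of radius $3R$. Call the result $f$.

By (b), $\mathbb P(y_i+Z\notin E_i)\le q$. For a uniform random index $i$, it follows that $\mathbb E\|f(y_i+Z)-v_i\|^2\le36R^2q$. At each time $r$, let the network be the minimizer of this risk given by Lemma A.2.

Let $O$ be a stationary Ornstein–Uhlenbeck process. The process $Y_r:=y_i+O_r$ goes from $Q_z$ to $Q_{z'}$ and has drift $-Y_r+v_i$. Lemma A.1 bounds the divergence between $Q_{z'}$ and the output by $9R^2Dq$. Pinsker's inequality gives the claim. ∎

**Lemma C.2 (Tossing a coin).** *Let $a,D\ge1$. In dimension one, some network of $\mathcal L_{M,4a}$ carries $\gamma^1$ in time $2D$ to a law within total variation distance*

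$$C\big(ae^{-(M-1)D}+De^{-ca^2}\big)$$

*of $\frac12\mathrm N(a,1)+\frac12\mathrm N(-a,1)$. The constants depend only on $M$.*

*Proof.* Use $Mx$ clipped to $[-2Ma,2Ma]$ for a time $D$, and then $Mx$ clipped to $[-a,a]$ for a time $D$. Below, $O$ and $O'$ are Ornstein–Uhlenbeck processes started at $0$. They satisfy $\mathbb P(\sup_{[0,D]}|O|\ge h)\le CDe^{-ch^2}$.

Until it leaves $(-2a,2a)$, the sampler agrees with a Gaussian process whose variance at time $D$ is at least $e^{2(M-1)D}$. It therefore leaves before time $D$, except with probability at most $2ae^{-(M-1)D}$.

Suppose it leaves through $2a$. As long as $Y\ge a$, the network is at least $Ma$, so $Y\ge Ma+O$ by comparison. Thus $Y_D\ge a$ unless $O$ reaches $-(M-1)a$.

In the second phase, starting from $Y_D\ge a$, we have $Y_{D+r}=a+e^{-r}(Y_D-a)+O'_r$ unless $O'$ reaches $-(1-1/M)a$. At $r=D$, the conditional law of the right-hand side is within $Ce^{-D}(1+|Y_D-a|)$ of $\mathrm N(a,1)$. Finally, $\mathbb E|Y_D|\le1+4a$, and the two signs are equally likely by symmetry. ∎

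**Lemma C.3 (Generic vectors).** *For every $C_2$ there is $H\ge3$ with the following property. Let $d/3+1\le p\le d$. Consider at most $e^{C_2d}$ standard Gaussian vectors $G$ in $\mathbb R^p$, not necessarily independent, each paired with a fixed affine line $\mathsf L$. With probability at least $3/4$, all of them satisfy*

$$\|G\|\le H\sqrt d\qquad\text{and}\qquad\mathrm{dist}(G,\mathsf L)\ge\sqrt d/H.$$

*Proof.* The first inequality fails with probability at most $2^{d/2}e^{-H^2d/4}$. For the second, project along the line and bound the Gaussian density by its maximum. The volume of a Euclidean ball gives a failure probability of at most $(3/H)^{d/3}$. Take a union bound with $H$ large. ∎

We also use an elementary fact. If the angle between nonzero vectors $\Delta,\Delta'$ has sine at least $\varsigma$, then

$$\|(1-\beta)\Delta+\beta\Delta'\|\ge\frac\varsigma2\min(\|\Delta\|,\|\Delta'\|)\qquad\text{for all }\beta\in[0,1].\tag{6}$$

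### C.3 Proof of Theorem 4.2

Let $d$ be large, and set

$$n:=\lfloor d/\log d\rfloor,\qquad p:=d-n,\qquad J:=\lceil\log_2n\rceil.$$

Let $k$ be a multiple of $n$ in $[C_1d,(C_1+1)d]$, where $C_1=C_1(\sigma)$ is specified in Step 3. Let $H=H(\sigma)$ be given by Lemma C.3 for $2\cdot4^k$ vectors. We then choose large constants $K$ and $\alpha$, and put $a:=\alpha\sqrt{\log d}$. The constants $c',C'$ below depend only on $\sigma$. All other constants may depend on $M$ and $\sigma$.

A *code* is a configuration $(u_m)$ in $\mathbb R^p$ with at most $2^k$ points, such that

$$\|u_m\|\le KH\sqrt d,\qquad\|u_m-u_{m'}\|\ge K\sqrt d/H\quad(m\ne m').$$

The initial law is $Q_u\otimes\gamma^n$ for the one-point code $u=(0)$. Steps 1 and 2 together multiply the size of the code by $2^n$, and we repeat them $k/n=O(\log d)$ times. Total variation errors add up over successive phases, by data processing.

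**Step 1: drawing $n$ bits.** Apply Lemma C.2 to each of the last $n$ coordinates, with $D$ a large multiple of $\log d$. During this time, hold the first $p$ coordinates using Lemma C.1 with $z=z'=u$ and $q=2^ke^{-\eta^2K^2d/(2H^2)}$.

The combined network is $M$-Lipschitz. It is bounded by $C\sqrt d$, because $na^2\le\alpha^2d$. For $K$ and $\alpha$ large, we reach the configuration $(u_m,ab)$, indexed by $m$ and $b\in\{\pm1\}^n$, with error at most $d^{-40}$.

**Step 2: absorbing the bits into the code.** For two indices $(m,b)$ and $(m',b')$, let $h$ be the Hamming distance between $b$ and $b'$. For $0\le j\le J$, let $F_j(m,b)\in\mathbb R^p$ be a centered Gaussian field with independent coordinates, each of covariance

$$\mathbf 1_{m=m'}\exp(-2^jh/n).$$

This kernel is positive semidefinite, as a tensor product of such kernels. Define

$$v_j:=\begin{cases}\min(1,2^jh/n)&\text{if }m=m',\\1&\text{if }m\ne m'.\end{cases}$$

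Each coordinate of the increment of $F_j$ between the two indices has variance in $[v_j,2v_j]$. Moreover $v_j\le v_{j+1}\le2v_j$, and $v_J=1$ for distinct indices.

Put $F_{-1}(m,b):=u_m/K$. Using Lemma C.3, fix realizations of $F_0,\dots,F_J$ one after the other, so that $\|F_j\|\le H\sqrt d$ everywhere and the increments $\Delta_j$ of $F_j$ satisfy, for every pair of distinct indices,

$$\sqrt{v_jd}/H\le\mathrm{dist}(\Delta_j,\mathbb R\Delta_{j-1})\le\|\Delta_j\|\le H\sqrt{2v_jd}.$$

We move through the configurations

$$(KF_{-1},ab)\to(KF_0,ab)\to\dots\to(KF_J,ab)\to(KF_J,0).$$

To check the hypotheses of Lemma C.1, fix a pair of distinct indices. Let $U$ be the left-hand side of (a), and let $\ell$ be the smallest distance between the two points during the move.

- **From $F_j$ to $F_{j+1}$, with $j\ge0$.** We have $U\le C'K\sqrt{v_jd}$. By (6), $\ell\ge c'K\sqrt{v_jd}$.
- **First move, $m\ne m'$.** The code property and (6) give $U\le C'K\sqrt d$ and $\ell\ge c'K\sqrt d$.
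- **First move, $m=m'$.** Here $U\le C'K\sqrt{hd/n}$, while $\ell\ge2a\sqrt h$. Note that $d/n\le2\log d$.
- **Last move.** Here $U\le2a\sqrt n\le2\alpha\sqrt d$, while $\ell\ge K\sqrt d/H$.

Thus (a) holds with a constant $\Lambda$. In every case, either $\ell\ge c'K\sqrt d$, or $m=m'$ and $\ell\ge2a\sqrt h$. The sum in (b) is therefore at most

$$2^ke^{-(\eta c'K)^2d/2}+\sum_{h\ge1}n^he^{-2\eta^2a^2h}\le d^{-100},$$

once $K$ and $\alpha$ are large.

Each move takes constant time and has error at most $d^{-40}$. There are $J+2=O(\log d)$ moves, and $KF_J$ is again a code. After all repetitions, which take time $O(\log^2d)$ in total, we hold a code $(u_i)$ with exactly $2^k$ points. We view it as a configuration in $\mathbb R^d$.

**Step 3: moving to the target.** Let $\sigma_*^2:=3\sigma^2/4$. Let $x_1,\dots,x_{2^k}$ be independent copies of $X+\frac\sigma2Z$, and set $\hat\mu:=2^{-k}\sum_i\mathrm N(x_i,\sigma_*^2I)$. Then $\mathbb E\hat\mu=\mu$. Bounding the variance of $\hat\mu(y)$ at each point $y$ gives

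$$\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le2^{-k/2}(4\pi\sigma_*^2)^{-d/4}\int\sqrt g,$$

where $g$ is the density of $x_1+\sigma_*Z/\sqrt2$. By the Cauchy–Schwarz inequality and $\|X\|\le2\sqrt d$,

$$\Big(\int\sqrt g\Big)^2\le\int g(y)e^{\|y\|^2/8}dy\int e^{-\|y\|^2/8}dy\le e^{O(d)}.$$

We choose $C_1(\sigma)$ so that $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le e^{-2d}$.

Apply Markov's inequality, and apply Lemma C.3 conditionally on the copies of $X$. We obtain a realization such that

$$\mathrm{TV}(\hat\mu,\mu)\le e^{-d},\qquad\|x_i\|\le(2+H)\sqrt d,\qquad\mathrm{dist}\big(x_i-x_j,\mathbb R(u_i-u_j)\big)\ge c'\sqrt d\quad(i\ne j).$$

By (6), all pairwise distances along the move $(u_i)\to(Kx_i)$ lie between $c'K\sqrt d$ and $C'K\sqrt d$. Lemma C.1 applies as before, and brings us to $Q_{Kx}$.

**Step 4: contracting.** Let $\chi:=3/(2\sigma^2)$. Under the network $(1-\chi)x$, the variance of each component decreases from $1$ towards $1/\chi<\sigma_*^2$. It reaches $\sigma_*^2$ at a time $t_*=t_*(\sigma)$.

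Run the zero network for a time $\log K-\chi t_*$, which is positive for $K$ large, and then $(1-\chi)x$ for a time $t_*$. This carries $Q_{Kx}$ exactly to $\hat\mu$.

To keep the network bounded, replace $(1-\chi)x$ by $(1-\chi)\Pi x$, where $\Pi$ is the projection onto the ball of radius $(K(2+H)+2)\sqrt d$. This map has Lipschitz constant $\chi-1$ and one-sided Lipschitz constant at most $0$. By Lemma A.1 and the Gaussian tail bound, the replacement adds an error of at most $Ce^{-cd}$.

The complete network has the required regularity and is active for a time $D_*\le C\log^2d$. It is bounded by some $R\le C\sqrt d$ and satisfies $\mathrm{TV}(\mu,\nu^\theta)\le d^{-20}$.

**Step 5: from total variation to KL.** Compare (2) with the stationary Ornstein–Uhlenbeck process. Girsanov's theorem and data processing give $\int(\gamma^d)^2/\nu^\theta\le e^{R^2D_*/2}$. By convexity and a Gaussian integral, $\int\mu^2/\gamma^d\le e^{Cd}$. For $f:=\mu/\nu^\theta$, Hölder's inequality yields

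$$\int f^{1/3}d\mu\le\Big(\int\frac{\mu^2}{\gamma^d}\Big)^{2/3}\Big(\int\frac{(\gamma^d)^2}{\nu^\theta}\Big)^{1/3}\le e^{Cd\log^2d}.$$

The set $\{f\le2\}$ contributes at most $2\,\mathrm{TV}(\mu,\nu^\theta)$ to $\int\log f\,d\mu$. Its complement has $\mu$-mass $q\le2\,\mathrm{TV}(\mu,\nu^\theta)$. By Jensen's inequality, the complement contributes at most $3q\,(Cd\log^2d+\log(1/q))$. The sum is at most $1/d$ for large $d$. ∎

## D. Omitted proofs of Section 4.2

We prove Theorem 4.3 and Remark 4.5. Set $\sigma^2:=3/4$, $t_1:=1/M$ and

$$\mathsf C(t):=-\frac12\log\Big(1-\frac{e^{-2t}}4\Big),\qquad\delta:=\frac{\mathsf C(0)-\mathsf C(t_1)}2,\qquad N:=\big\lceil e^{d(\mathsf C(0)-\delta)}\big\rceil.$$

Since $|\mathsf C'|\ge1/30$ on $[0,1]$, we have $1/(60M)\le\delta\le1/10$. If $c_0$ is small, $\delta^2d$ exceeds a large multiple of $\log d$. Polynomial prefactors in $d$ can then be absorbed into $e^{-c\delta^2d}$ by decreasing $c$.

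Draw $x_1,\dots,x_N$ independently from $\gamma^d$, and let $X$ be uniform on the points $x_i/2$. Then $\mu_t$ is the uniform mixture of the laws

$$p_t(\cdot|x_i):=\mathrm N\big(e^{-t}x_i/2,\ (1-e^{-2t}/4)I\big).$$

Let $\iota_t(x,y):=\log(p_t(y|x)/\gamma^d(y))$. For every $y$,

$$\int e^{\iota_t(x,y)}\gamma^d(dx)=1.\tag{7}$$

**Step 1: the data look Gaussian at noise level $t_1$.** Let $\xi\sim p_{t_1}(\cdot|x_1)$, generated with noise $Z$. Then $\iota_{t_1}(x_1,\xi)=d\,\mathsf C(t_1)+(\|\xi\|^2-\|Z\|^2)/2$. In each coordinate, $(\xi^2-Z^2)/2$ is $e^{-t_1}/2$ times a product of two independent standard Gaussians. Hence

$$\mathbb E\,e^{\delta\iota_{t_1}(x_1,\xi)}\le e^{\delta d\,\mathsf C(t_1)}(1-\delta^2/4)^{-d/2}\le e^{\delta d\,\mathsf C(t_1)+\delta^2d/4}.$$

Use symmetry among the indices, Jensen's inequality over $x_2,\dots,x_N$, identity (7), and the bound $\log(1+z)\le z^\delta/\delta$. Since $N\ge e^{d(\mathsf C(t_1)+\delta)}$, we obtain

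$$\mathbb E\,\mathrm{KL}(\mu_{t_1}|\gamma^d)\le\mathbb E\log\Big(1+\frac{e^{\iota_{t_1}(x_1,\xi)}}N\Big)\le\frac1\delta\,e^{-3\delta^2d/4}.$$

**Step 2: the data are clustered at noise level $0$.** Put $\varrho:=\sigma\sqrt d(1+\delta/8)$ and $\ell:=\sigma\delta\sqrt d/24$. Define

$$A_i:=\{y:\|y-x_i/2\|\le\varrho,\ \ \|y-x_j/2\|>\varrho+3\ell\ \text{ for all }j\ne i\}.$$

These sets are at mutual distance at least $3\ell$.

Now let $\xi:=x_1/2+\sigma Z$, which has law $\gamma^d$. Except with probability at most $2e^{-c\delta^2d}$, we have $\|\xi-x_1/2\|\le\varrho$ and $\|\xi\|\ge\sqrt d(1-\delta/8)$. In that case, any $x$ with $\|\xi-x/2\|\le\varrho+3\ell$ satisfies

$$\iota_0(x,\xi)\ge d\,\mathsf C(0)+\frac d2\Big[\Big(1-\frac\delta8\Big)^2-\Big(1+\frac\delta4\Big)^2\Big]\ge d\Big(\mathsf C(0)-\frac\delta2\Big).$$

By (7), Markov's inequality and a union bound, one of $x_2,\dots,x_N$ has this property with probability at most $e^{-\delta d/2}$. Thus $\mathbb P(\xi\notin A_1)\le e^{-c\delta^2d}$.

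We also have $\mathbb P(\max_i\|x_i\|>4\sqrt d)\le Ne^{-9d/2}$. By Markov's inequality, we can fix the points so that $\|X\|\le2\sqrt d$ and

$$k_1:=\mathrm{KL}(\mu_{t_1}|\gamma^d)\le e^{-c\delta^2d},\qquad\frac1N\sum_ip_0(A_i|x_i)\ge1-e^{-c\delta^2d}.\tag{8}$$

**Step 3: a regular network cannot form the clusters in time $t_1$.** Let $s^\theta\in\mathcal S_M$ and $\mathsf E:=\frac14\int_{t_1}^T\mathcal E^\theta$. Let $\nu_1$ be the law of the sampler at time $T-t_1$. The ELBO on $[t_1,T]$ gives $\mathrm{KL}(\mu_{t_1}|\nu_1)\le\mathsf E+k_1$. By Pinsker's inequality,

$$\mathrm{TV}(\nu_1,\gamma^d)\le\sqrt{\mathsf E/2}+\sqrt{2k_1}.$$

Let $\nu'$ be the output obtained by running the last $t_1$ units of time from $\gamma^d$ instead of $\nu_1$. By data processing, the same bound holds for $\mathrm{TV}(\nu^\theta,\nu')$.

Since $t_1=1/M$, we have $\rho(t_1)\le3e^2$. Apply Lemma 2.1 to $\nu'$ and the $\ell$-neighborhoods of the $A_i$, and let $i_0$ be the resulting index. Set $E:=\bigcup_{i\ne i_0}A_i$, and let $E^\ell$ be its $\ell$-neighborhood. Using (8) and $N\ge e^{\delta d}$, we get

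$$\mu(E)\ge1-e^{-c\delta^2d},\qquad\nu^\theta(E^\ell)\le\sqrt{\mathsf E/2}+e^{-c\delta^2d}.$$

This proves (4).

For the zero network, de Bruijn's identity gives $\mathsf E=k_1-\mathrm{KL}(\mu_T|\gamma^d)\le k_1$. Any network that does at least as well therefore has $\nu^\theta(E^\ell)\le e^{-c\delta^2d}$. This gives the total variation bound in (5).

The two KL bounds follow from $\mathrm{KL}(P|Q)\ge P(F)\log(1/Q(F))-\log2$, applied with $F=E$ and $F=E^c$, respectively. The Wasserstein bound follows from $W_1(\mu,\nu^\theta)\ge\ell\,(\mu(E)-\nu^\theta(E^\ell))$.

Finally, for Remark 4.5, take $t_1=1$ and apply Lemma 2.1 directly to $\nu^\theta$ over the whole horizon. This gives a set $E$ with $\mu(E)\ge1/2$ and $\nu^\theta(E)\le2e^{-cd/\rho(T)}$. The same inequality for KL concludes the proof. ∎
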